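# DECIDING IMAGE CONNECTIVITY DETERMINISTICALLY TAKES MORE THAN ONE COORDINATE OF MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder can follow a curve while remembering only its latest coordinate and its last move. We ask whether this much memory suffices to decide whether an image is connected, or whether one closed curve lies inside another. We consider arbitrary deterministic procedures that read one pixel per step. They may jump anywhere, depend on absolute position, and run for any number of steps. On $h\times w$ binary images, such a procedure needs $\Omega(hw\min\{h,\log\log w\})$ memory states to solve either task on every input. For connectivity, $O(h^2w)$ states suffice. On very wide images ($w\ge 2^{2^h}$), the optimal memory for connectivity is therefore $\log w+2\log h\pm O(1)$ bits: one column index and two row indices. On square images with $N$ pixels, the lower bound is $\Omega(N\log\log N)$ states. In particular, the local rules known to be learnable for Chain-of-Coordinates cannot solve either task. Determinism is essential for our hard instances, which a sampled trace with $O(hw)$ states solves with bounded error.

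## 1 INTRODUCTION

Some spatial questions point to the curve that matters, as when they ask where a marked line ends. Others concern all curves at once: is the figure in one piece, and is any curve enclosed by another? To answer the second kind by tracing, a model must leave its search, examine a curve, and find its way back.

Chain-of-Coordinates (CoC; Anonymous, 2026) lets a vision-language model reason by writing a sequence of image coordinates. That work proves that tracing rules with finitely many local states are learnable and generalize in length, and it separates CoC from direct answering, conditionally, for endpoint matching. It also proposes CoC for connectivity and containment in general, and evaluates it on nested curves (Mohseni et al., 2026). Its theory leaves open whether local rules reach these tasks.

We study three questions. **RQ1.** Can one coordinate and a finite state decide connectivity or containment? **RQ2.** If not, how much more must be remembered? **RQ3.** Does sampling change the answer?

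The difficulty is that a decoder is not a walker confined to neighboring pixels. It can write any coordinate next and revisit pixels in an input-dependent order. Ordinary counting across a vertical cut then gives no information. Even for local walkers it fails, because connectivity has only $2^{O(h)}$ patterns at a cut. Our proof instead measures how many computation paths are rerouted when one connection in the image is opened. We show that, for a correct procedure, this number can be made to drop each time the connection is wrapped in one more pair of lines. Many memory states must therefore read the innermost pixel.

Our main contributions are:

- We prove that every deterministic procedure that is correct on all $h\times w$ images needs $\Omega(hw\min\{h,\log\log w\})$ states for connectivity or containment (Section 4.1).
- We decide connectivity with $O(h^2w)$ states by moving two points that stay in nearly the same column. This is optimal up to a constant factor when $w\ge2^{2^h}$ (Section 4.2).
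- We show that sampling solves the task behind the lower bound with $O(hw)$ states, bounded error, and polynomial expected trace length (Section 4.3).

The lower bound uses no complexity assumption. It counts everything retained between pixel reads, so it does not rule out transformers that attend to the whole image or the whole trace.

## 2 RELATED WORK

**Intermediate reasoning.** Existing theory mainly measures the number of generated tokens (Li et al., 2024; Merrill & Sabharwal, 2024; Anonymous, 2026). We leave that number unrestricted and measure the state passed from one step to the next.

**Automata on images.** Connectivity is a classical test of local computation (Minsky & Papert, 1969). Blum & Hewitt (1967) recognize it with a four-way finite automaton and one marker, and Nakamura (1993) addresses the marker-free case. Kari & Salo (2011) survey the model. Lower bounds for maze searching also restrict how the searcher moves (Budach, 1978; Cook & Rackoff, 1980). We restrict neither movement nor dependence on position, and our bound is tight on wide images.

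**Branching programs.** Our model is the deterministic branching program with cycles allowed. To our knowledge, no superlinear size bound for pixel connectivity was known in it. The subfunction count of Nechiporuk (1966) gives only a linear bound, since $b$ pixels induce at most $2^{O(b\log b)}$ subfunctions. Our selection of columns follows Ramsey arguments for oblivious and bounded-width programs (Alon & Maass, 1988; Barrington & Straubing, 1995).

**Techniques.** We make computations reversible as in Sipser (1980) and Lange et al. (2000). We compose two-way behaviors as in Birget (1989); see OpenAI (2026) for a recent two-way state lower bound for a directed, non-planar problem. The use of neutral patterns and idempotents to mislead a walker is inspired by Bojańczyk & Colcombet (2006). The upper bounds adapt the mountain-climbing argument (Goodman et al., 1989) and random-walk search (Aleliunas et al., 1979). The new ingredient is the strict decrease in rerouting cost proved in Appendix B.

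## 3 COORDINATE TRACERS

**Tasks.** An image is an array $I\in\{0,1\}^{h\times w}$ with $N=hw$ pixels, where 1 means black. Components are formed by black pixels that share a side. The image is *connected* if it has at most one component. An *island* is a component with no pixel on the image border. Logarithms are base two.

The *island test* concerns only images whose first column is black. It requires accepting the connected ones and not accepting those with an island. Any procedure for connectivity passes this test.

**Tracers.** A *tracer* for $h\times w$ images has a finite set $Q$ of states, a start state $c_0$, and a pixel $p(c)$ for each $c\in Q$. It evolves by

$$c_{t+1}=\Phi\big(c_t,\ I(p(c_t))\big),\qquad \Phi:Q\times\{0,1\}\to Q\cup\{\texttt{YES},\texttt{NO}\}. \tag{1}$$

It accepts if it reaches $\texttt{YES}$. Its CoC is $p(c_0),p(c_1),\ldots$, its *size* is $|Q|$, and its memory is $\log|Q|$ bits. The maps $p$ and $\Phi$ are arbitrary and may be chosen separately for each image size.

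**One-coordinate decoders.** Suppose a decoder starts from a fixed state and keeps its latest coordinate together with a register of $k$ possible values. It updates both by any deterministic function of their current values and a patch of $a$ pixels. Reading the patch one pixel at a time gives a tracer of size at most $2^akN$. We call it a *one-coordinate decoder* if $a$ and $k$ are constants.

This class contains the rules of Anonymous (2026, Proposition 5), followed by any finite-state readout of their moves. Their moves come from a fixed finite set, so the register can store a bounded number of recent coordinates relative to the latest one.

## 4 THEORETICAL ANALYSIS

Section 4.1 gives the lower bound, Section 4.2 matches it on wide images, and Section 4.3 considers sampling.

### 4.1 Memory Lower Bound

**Theorem 1 (Cost of detecting islands).** *There is an absolute constant $c>0$ such that, for all $h,w\ge8$, every deterministic tracer that passes the island test on $h\times w$ images has size at least*

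$$c\,hw\,\min\{h,\ \log\log w\}. \tag{2}$$

*In particular, this holds for every deterministic tracer that decides connectivity.*

*Proof sketch.* We turn the tracer into a network of disjoint paths in which a typical pixel controls at most $s=O(|Q|/N)$ wires. A *switch* is a pair of patterns, one joining two groups of horizontal lines and one leaving them apart. Its cost is the number of network paths whose destinations differ between the two. A single pixel gives a switch of cost at most $s$.

Place many switches in series, using one more pair of lines. Either some switch becomes cheaper, or two of them reroute the network identically. Opening both then creates an island while keeping every path within the same group of rerouted paths. Next, place many such series in parallel. Either a switch becomes cheaper, or the paths form straight lanes on which the islands can be made invisible.

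Correctness excludes the last outcome. The cost thus drops with each pair of lines, so the image cannot have room for $s+1$ rounds. The full proof is given in Appendices A and B. □

**Corollary 2 (Containment).** *For all sufficiently large $h$ and $w$, the bound (2), with a smaller constant, holds for deterministic tracers that decide whether one curve lies inside another in a drawing of disjoint simple closed curves.*

*Proof.* Given an image, regard everything outside it as black. Draw the boundaries between black and white at a constant magnification, resolving corners as in Appendix C. One boundary lies inside another exactly when there is a black region other than the outer one, that is, an island. Each pixel of the drawing depends on $O(1)$ pixels of the image. A containment tracer therefore yields a tracer for the island test with a constant-factor increase in size. □

**Corollary 3 (Limits of local rules).** *No one-coordinate decoder decides connectivity or containment on all sufficiently large square images, even if its rule changes with the image size.*

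*Proof.* Its size is $O(N)$, whereas Theorem 1 and Corollary 2 require $\Omega(N\log\log N)$. □

### 4.2 A Matching Construction

Remembering where the examination of a curve began takes a second full coordinate. One additional row index is enough.

**Theorem 4 (Two points in one column).** *For all $h,w\ge1$, a deterministic tracer of size $O(h^2w)$ decides connectivity.*

*Proof sketch.* Count outer boundaries at their leftmost vertices. To test whether a locally leftmost vertex is globally leftmost on its curve, send two points along the curve in opposite directions, keeping their horizontal positions equal. The way they next meet gives the answer. The motion is reversible, so they can return to the tested vertex without storing it. The full proof is given in Appendix C. □

**Corollary 5 (Optimal memory on wide images).** *If $h\ge8$ and $w\ge2^{2^h}$, the smallest deterministic tracer for connectivity has size $\Theta(h^2w)$. Its memory is $\log w+2\log h\pm O(1)$ bits.*

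*Proof.* The minimum in (2) equals $h$, and Theorem 4 matches the resulting bound. □

### 4.3 Sampling

A *sampled tracer* draws $c_{t+1}$ from a distribution determined by $c_t$ and the pixel read.

**Proposition 6 (One coordinate suffices with sampling).** *A sampled tracer of size $O(N)$ decides whether an image has an island with error at most $1/3$, in $O(N^3)$ expected steps.*

*Proof.* Repeat the following trial. Jump to a uniformly random pixel. If it is white, the trial succeeds. Otherwise, repeatedly choose one of the four directions at random and move if that neighbor is black, succeeding at the border. Before each walk step, report an island with probability $1/(36N^3)$. After each successful trial, report no island with probability $1/(3N)$. This uses $O(1)$ states per pixel, and the two stopping probabilities bound the expected length.

If there is an island, each trial enters one with probability at least $1/N$ and then almost surely reports it. The expected number of trials is at most $N$, so the error is at most $1/3$.

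Suppose there is no island. Expected hitting times in a connected graph with at most $N$ vertices, all of degree four counting loops, are at most $4N^2$ (Aleliunas et al., 1979). There are at most $3N$ trials and $12N^3$ walk steps in expectation, so the error is again at most $1/3$. □

## 5 CONCLUSION

Following one curve and checking all curves have different memory requirements. A deterministic decoder with one coordinate and a finite state can do the first, but cannot decide connectivity or containment, however long its trace. On very wide images, the missing memory for connectivity is one row index, up to $O(1)$ bits. These are worst-case results, and we do not determine the optimal size on square images.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendices A–C contain all proofs that are only sketched above.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system.

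## A NETWORKS AND PATTERNS

Throughout Appendices A and B, fix a deterministic tracer of size $S$ that passes the island test.

### A.1 A reversible network

**Lemma A.1 (Permutation form).** *There are a finite set $X$ of ports and a permutation $\pi_I$ of $X$ for each image $I$, with the following properties.*

1. *$X$ is the disjoint union of two special ports $\alpha,\omega$ and sets $X_p$ owned by the pixels $p$, where $\sum_p|X_p|=4S$.*
2. *The restriction of $\pi_I$ to $X_p$ depends only on $I(p)$. The set $\pi_I(X_p)$ and the ports $\pi_I(\alpha),\pi_I(\omega)$ do not depend on $I$.*
3. *The tracer accepts $I$ exactly when $\alpha$ and $\omega$ lie on the same cycle of $\pi_I$.*

*Proof.* Form a multigraph on $Q\cup\{\texttt{YES},\texttt{NO}\}$ with an edge from $c$ to $\Phi(c,b)$ for each pair $(c,b)$. Call this edge *present* if $I(p(c))=b$. Its two half-edges are ports owned by $p(c)$. Add an unpaired half-edge $\alpha$ at $c_0$ and another, $\omega$, at $\texttt{YES}$.

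Let $\rho$ permute the half-edges at each vertex in a fixed cyclic order. Let $\iota_I$ exchange the halves of each present edge and fix all other ports. Then $\pi_I=\rho\circ\iota_I$ satisfies the first two properties.

A cycle of $\pi_I$ stays in one component of the graph of present edges. The component of $\texttt{YES}$ is a tree whose other vertices are exactly the states that lead to $\texttt{YES}$. Starting from $\rho$ and inserting the edges of this tree one at a time merges two cycles at each insertion. All ports at its vertices therefore lie on one cycle, which gives the third property. □

### A.2 Patterns

Fix integers $s,D,m\ge1$ and a row $y$, to be chosen in Appendix B.4. For $0\le i\le D$, the *lines* $U_i$ and $L_i$ are rows $y-2i-1$ and $y+2i+1$. The *band* consists of the $4D+3$ rows from $U_D$ to $L_D$. We require it to avoid the first and last rows of the image.

The *background* image is black exactly on the lines and in the first column. Write $\pi_0$ for its permutation.

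The *ports of a column* are those owned by its pixels in the band. Column $x$ is *good* if $x$ is odd, $3\le x\le w-1$, it has at most $m$ ports, and its pixel in row $y$ owns at most $s$ ports. We modify only good columns, so each modified column has unmodified columns on both sides.

Let $C$ be a set of good columns and let $0\le j\le D$. A *level-$j$ pattern on $C$* is an image that differs from the background only in the columns $C$ and the rows from $U_j$ to $L_j$. Restrict it to these rows and to columns $2,\ldots,w$. The *ends* of a line are its pixels in columns $2$ and $w$. The pattern is:

- *joined* if the restriction has one component;
- *open* if it has two components, one containing all ends of $U_0,\ldots,U_j$ and the other all ends of $L_0,\ldots,L_j$;
- *broken* if some component contains no end.

Joined and open patterns are connected images, so the tracer accepts them. Broken patterns have an island, so it does not.

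Level-$j$ patterns of these three kinds with disjoint horizontal ranges can be placed side by side. The result is broken if any part is broken. Otherwise, it is joined if some part is joined, and open if all parts are open.

### A.3 Blocks

Deleting $\alpha$ and $\omega$ from the cycles of $\pi_0$ leaves cycles and at most two paths. List their ports, one path or cycle after another, each in the order given by $\pi_0$. An *interval* is a set of consecutive entries of this list.

A *block* $(C,V)$ consists of a nonempty set $C$ of good columns and a union $V$ of at most $m$ intervals containing all ports of $C$. Its *entrances* are $V\setminus\pi_0(V)$, and its *exits* are $\pi_0(V)\setminus V$.

An entrance must be the first entry of an interval, of a path, or of a cycle that runs past the end of an interval. A block therefore has at most

$$M=2m+2 \tag{3}$$

entrances.

For a pattern $t$ on $C$, Lemma A.1 gives $\pi_t(V)=\pi_0(V)$, and $\pi_t=\pi_0$ outside $V$. Following $\pi_t$ from an entrance until it leaves $V$ traces a *path of $t$*. These paths are disjoint and define a bijection $\langle t\rangle$ from entrances to exits, the *wiring* of $t$. Since $\alpha,\omega\notin V$, **two patterns with the same wiring are either both accepted or both not accepted.**

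By *sub-blocks* of $(C,V)$ we mean blocks $(C_i,V_i)$ with $C_i\subseteq C$ and $V_i\subseteq V$, where the $V_i$ are disjoint and each $C_i$ lies entirely to the left of $C_{i+1}$. Their patterns can be chosen independently, and the wiring of each depends only on its own pattern.

**Lemma A.2 (Splitting).** *Let $\Lambda(n)=2(10m^2n)^{m+1}$. A block with $|C|\ge\Lambda(n)$ has $n$ sub-blocks, each with at least $|C|/\Lambda(n)$ columns.*

*Proof.* Cut $V$ into at most $9m^2n$ intervals, called pieces, each containing at most $|C|/(4mn)$ ports of $C$. Cut $C$, from left to right, into at most $9n$ runs of at most $|C|/(4n)$ columns. The *type* of a column is its run together with the set of at most $m$ pieces containing its ports. There are at most $\Lambda(n)/2$ types.

Repeat the following $n$ times. Choose a most frequent type among the remaining columns, and let its remaining columns and its pieces form a sub-block. Then discard every column that lies in this run or has a port in one of these pieces.

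Each round discards at most $|C|/(2n)$ columns. At least $|C|/2$ therefore remain at every choice, which gives the size bound. The chosen sub-blocks use distinct runs and disjoint pieces. Order them by their runs. □

### A.4 Switches

A *level-$j$ switch* on a block is a pair $(t,f)$ of level-$j$ patterns with $t$ joined and $f$ open. An entrance is *active* if $\langle t\rangle$ and $\langle f\rangle$ send it to different exits. The *cost* of the switch is the number of active entrances. A path of $t$ or $f$ that starts at an active entrance is an *active wire* of that pattern. The active wires of $t$ and of $f$ have the same set of exits.

A *trap* $(t,f,z)$ is a switch together with a broken pattern $z$ of the same level such that

$$\langle f\rangle^{-1}\langle z\rangle\ \text{ maps each cycle of }\ \langle f\rangle^{-1}\langle t\rangle\ \text{ to itself.} \tag{4}$$

Its cost is that of $(t,f)$. By (4), all three wirings agree at every inactive entrance.

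**Lemma A.3 (Cost cannot increase).** *Suppose patterns $G,G'$ on a block differ only by exchanging the two patterns of a cost-$k$ switch on a sub-block. Then $\langle G\rangle$ and $\langle G'\rangle$ differ at no more than $k$ entrances. If they differ at exactly $k$, the active wires of the sub-block in $G$ lie on $k$ distinct paths of $G$.*

*Proof.* A path of $G$ that contains no active wire has the same exit in $G'$. Each of the $k$ active wires lies on at most one path of $G$. □

## B REDUCING THE COST OF A SWITCH

### B.1 Series composition

Put $r=M!+1$, an odd number larger than the number of possible wirings of a block.

**Lemma B.1 (Series step).** *Let $1\le j\le D$. Suppose a block has $2r+3$ sub-blocks, each carrying a level-$(j-1)$ switch of cost at most $k$. Then the block carries a level-$j$ switch of cost at most $k-1$ or a level-$j$ trap of cost at most $k$.*

*Proof. The picture.* Define three modifications of a single column:

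- $K$ fills all pixels from $U_j$ to $U_0$, and all pixels from $L_0$ to $L_j$;
- $A$ erases the pixels of $U_0,\ldots,U_{j-1}$;
- $B$ erases the pixels of $L_0,\ldots,L_{j-1}$.

Fill the sub-blocks, from left to right, with

$$K,\ B,\ x_1,\ A,\ x_2,\ B,\ x_3,\ A,\ \ldots,\ B,\ x_r,\ A,\ K. \tag{5}$$

Each *site* $x_i$ holds one of the two patterns of the switch on its sub-block.

The cuts divide the black pixels in the rows from $U_j$ to $L_j$ into an upper part containing $U_j$, a lower part containing $L_j$, and $r-1$ intermediate parts. An intermediate part consists of the lower inner lines between two consecutive copies of $B$, or the upper inner lines between two consecutive copies of $A$. Each part is connected, because every site ties its upper lines together and its lower lines together.

The sites link these parts in a chain from the upper part to the lower part. The $i$th link is present exactly when $x_i$ is joined. Hence the pattern $T$ with all sites joined is joined, and the pattern $F_i$ with only site $i$ open is open. Any pattern with two open sites is broken.

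*The wiring.* If some switch $(T,F_i)$ is cheaper than the switch at site $i$, we are done. Otherwise, by Lemma A.3, the active wires of each site lie on distinct paths of $T$.

Since $r>M!$, two sites $i\ne i'$ satisfy $\langle F_i\rangle=\langle F_{i'}\rangle$. Name each path of $T$ by its entrance, and put $\theta=\langle T\rangle^{-1}\langle F_i\rangle$.

Consider an active wire of site $i$ lying on path $e$. Opening the site connects the start of this wire to the end of another active wire, say on path $e'$. Neither path contains a second active wire of site $i$. So, in $F_i$, entrance $e$ leads to the exit of path $e'$, which means $e'=\theta(e)$. The same argument applies to site $i'$, with the same $\theta$.

Let $Z$ be the broken pattern with exactly sites $i$ and $i'$ open. Regard each wire of a sub-block as a single step. A path of $Z$ then follows paths of $T$, and every change of path applies $\theta$. Thus, for each $e$, we have $\langle Z\rangle(e)=\langle T\rangle(\theta^n(e))$ for some $n\ge0$. As $\langle F_i\rangle^{-1}\langle T\rangle=\theta^{-1}$, the triple $(T,F_i,Z)$ satisfies (4). Its cost is at most $k$. □

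### B.2 Words acting on lanes

Let $Y$ be a set of at most $s$ *lanes*, each with a direction $\varepsilon(e)\in\{+1,-1\}$. Let $u=u_1\cdots u_n$ be a word whose letters are permutations of $Y$.

A walker on lane $e$ enters at position $1$ if $\varepsilon(e)=+1$, and at position $n$ otherwise. At position $i$, it applies $u_i$ to its lane and then moves one position in the direction of its new lane. This motion is injective, so every walker leaves the word, and the final lanes define a permutation $[u]$ of $Y$.

The value $[uv]$ depends only on $[u]$ and $[v]$. These values therefore form a monoid with at most $s!$ elements, whose product comes from concatenation rather than composition of permutations. Inserting identity letters does not change the value. Below, powers of words mean repetition.

**Lemma B.2 (Hiding a letter).** *Let $\tau,\zeta$ be permutations of $Y$ such that $\zeta$ maps each cycle of $\tau$ to itself. There are $1\le a,b\le s!$ with*

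$$[\tau^a]=\big[(\tau^a\zeta\tau^a)^b\big]. \tag{6}$$

*Proof.* Every element of a finite monoid has an idempotent power with exponent at most the size of the monoid. Choose $a$ and then $b$ so that $g=\tau^a$ and $u=(g\zeta g)^b$ have idempotent values.

Walkers stay within a cycle of $\tau$, so we treat each cycle separately. Let $d$ be the sum of the directions of its lanes. By left–right symmetry, assume $d\ge0$. Counting the walkers that leave on the right shows that, for any word in $\tau$ and $\zeta$,

$$\#\{\text{left-to-right crossings}\}-\#\{\text{right-to-left crossings}\}=d. \tag{7}$$

In a power of $\tau$, a walker runs periodically through the lanes of the cycle and moves by $d\ge0$ per period. It never gets more than $s$ positions to the left of its start. Since $[g]$ is the value of arbitrarily long powers, no walker crosses $g$ from right to left. By (7), exactly $d$ cross from left to right.

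The word $u$ begins and ends with $g$. Every walker that turns back in $g$ therefore does the same in $u$, with the same final lane. The remaining $d$ walkers must use the remaining $d$ final lanes. For $v\in\{g,u\}$, let $\varphi_v$ be the resulting bijection between these two sets of $d$ lanes.

A walker crossing $vv$ crosses the first copy, is turned back zero or more times between the copies, and then crosses the second. The middle stage is a map $\chi$ determined by the walkers that turn back, so it is the same for $g$ and $u$. Idempotence gives $\varphi_v\chi\varphi_v=\varphi_v$. Hence $\varphi_g=\chi^{-1}=\varphi_u$. □

### B.3 Parallel composition

Put $\ell=3(s!)^2$ and $R=(M!)^2\,\ell^{2^s}$.

**Lemma B.3 (Parallel step).** *Suppose a block has $R$ sub-blocks, each carrying a level-$j$ trap of cost at most $k\le s$. Then the block carries a level-$j$ switch of cost at most $k-1$.*

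*Proof.* Write $(t_i,f_i,z_i)$ for the traps, and call their sub-blocks sites. Let $F$ be the open pattern that uses every $f_i$. Let $T_i$ be the joined pattern obtained by changing site $i$ to $t_i$.

If some $(T_i,F)$ is cheaper than $(t_i,f_i)$, we are done. Suppose not. By Lemma A.3, the active wires of each site lie on distinct paths of $F$. We derive a contradiction.

Changing site $i$ to $t_i$ transfers a walker that reaches its active wire on one path of $F$ to the end of its active wire on another. This defines a permutation $\tau_i$ of the paths of $F$, which moves exactly the paths containing active wires of site $i$. Changing the site to $z_i$ likewise defines a permutation $\zeta_i$. By (4), $\zeta_i$ maps each cycle of $\tau_i$ to itself.

There are at most $M$ paths, so at least $\ell^{2^s}$ sites share one pair $(\tau,\zeta)$. Let $Y$ be the set of at most $s$ paths moved by $\tau$. Each path in $Y$ contains exactly one active wire of each of these sites, and so orders the sites.

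Every sequence of $n^2$ distinct numbers has a monotone subsequence of length $n$ (Erdős & Szekeres, 1935). Applying this once for each path in $Y$ leaves $\ell$ sites that every path in $Y$ visits either from left to right or from right to left.

Keep all other sites open. The paths in $Y$ are now lanes as in Appendix B.2, and choosing $f_i$, $t_i$ or $z_i$ at a selected site writes the letter $\mathrm{id}$, $\tau$ or $\zeta$. The value of the resulting word determines the wiring of the block.

Both words in (6) have length at most $\ell$. Pad them with identity letters. The first gives a joined pattern and the second a broken pattern, with the same wiring. The tracer accepts both or neither, contradicting the island test. □

### B.4 Proof of Theorem 1

**Lemma B.4 (Strict decrease).** *Let $\Gamma=\Lambda(R)\Lambda(2r+3)$. For $0\le j\le D$, every block with at least $\Gamma^j$ columns carries a level-$j$ switch of cost at most $s-j$.*

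*Proof.* For $j=0$, let $f$ be the background, and let $t$ add the pixel in row $y$ of one column of the block. The two permutations differ on at most $s$ ports, so at most $s$ paths change.

For $j\ge1$, use Lemma A.2 to obtain $R$ sub-blocks, and split each into $2r+3$ sub-blocks with at least $\Gamma^{j-1}$ columns. By induction and Lemma B.1, each of the $R$ sub-blocks carries a level-$j$ switch of cost at most $s-j$ or a level-$j$ trap of cost at most $s-j+1$.

If one carries such a switch, Lemma A.3 shows that it has no greater cost on the whole block. Otherwise, apply Lemma B.3. □

*Proof of Theorem 1.* Compare the image that is black only in the first column with the same image plus one non-border pixel outside the first two columns. The tracer must distinguish them, so some state reads that pixel. Hence $S\ge(h-2)(w-3)\ge N/3$. Set

$$s=\lceil128S/N\rceil\le131\,S/N,\qquad D=s+1,\qquad H=4D+3,\qquad m=sH. \tag{8}$$

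If $H+1>h/2$, then $s=\Omega(h)$ and (2) follows.

Otherwise, at least $h/2$ choices of $y$ place the band away from the first and last rows. At least $w/4$ odd columns lie between $3$ and $w-1$. Choose such a row and column uniformly. By Lemma A.1, the pixel at any fixed offset from row $y$ within the band owns at most $32S/N\le s/4$ ports in expectation.

By Markov's inequality, each of the two port conditions for a good column fails with probability at most $1/4$. Some row $y$ therefore has at least $w/8$ good columns. These columns form a block with the single interval $X\setminus\{\alpha,\omega\}$.

No switch has cost at most $s-D=-1$, so Lemma B.4 gives $w/8<\Gamma^D$. Since $m$ and $M$ are $O(s^2)$, both $\log r$ and $\log R$ are $2^{O(s)}$. Thus

$$\log(w/8)<D\log\Gamma=2^{O(s)}.$$

Hence $s=\Omega(\log\log w)$, and (2) follows from (8). □

## C PROOF OF THEOREM 4

**Boundary polygons.** Regard the outside of the image as white. Place a vertex at the midpoint of each unit edge that separates black from white, and join the midpoints of consecutive boundary edges. Where two black pixels meet only at a corner, pair the two edges of the same black pixel.

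This gives disjoint simple closed polygons, which we orient with black on the left. Each component has exactly one polygon as its outer boundary. The predecessor and successor of a vertex are determined by $O(1)$ pixels.

Put $\phi(x,y)=x+y/(4h)$. All possible vertices have distinct values of $\phi$. At the vertex where a polygon attains its minimum, the two incident segments show whether black lies inside it.

The tracer scans all possible vertices and counts, up to two, those that are the minimum of an outer boundary. It accepts if there is at most one. It remains to test whether a local minimum $v$ is the global minimum of its polygon, and then to return to $v$.

**Two moving points.** Parametrize the polygon by an $L$-periodic map $\gamma$, and identify vertices with their parameters. Consider the pairs

$$a<b<a+L,\qquad \phi(\gamma(a))=\phi(\gamma(b)), \tag{9}$$

where $(a,b)$ is identified with $(a+L,b+L)$. The two points are distinct, so at most one is a vertex.

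Every such pair can move in exactly two ways while satisfying (9). If neither point is a local extremum, both move up in $\phi$ or both move down. If one is a local extremum, it leaves along either incident segment, and the other point follows in the forced direction.

The closure of this set is therefore a finite union of disjoint paths and cycles. The endpoints of the paths are the pairs $(u,u)$ and $(u,u+L)$, for local extrema $u$. Follow the path from $(v,v)$ to its other endpoint.

**The test.** In the interior of this path, neither point visits the global minimum or maximum, since no other point of the polygon has the same value of $\phi$. The set of global extrema lying on the arc from $a$ to $b$ thus stays constant.

If $v$ is not the global minimum, this set is empty. Near an endpoint $(u,u+L)$, the arc is almost the whole polygon and contains a global extremum. The path must therefore end at a pair $(u,u)$.

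If $v$ is the global minimum, the arc always contains $v$. The path cannot end at $(u,u)$ with $u\ne v$, and its two endpoints are distinct. It must therefore end at a pair $(u,u+L)$.

The two outcomes can be distinguished locally. The first point arrives on the segment entering $u$ in the case $(u,u)$, and on the segment leaving $u$ in the case $(u,u+L)$. The tracer records the outcome and follows the path backward until the points meet again. This happens at $v$, where the scan resumes.

**Size.** During the motion, the tracer stores the ordered pair of directed segments carrying the points, whether $\phi$ is increasing, and $O(1)$ further bits. It compares the segment ends lying ahead and replaces the segment that ends first, reading $O(1)$ pixels. If the two ends coincide, the points have met.

The two segments have overlapping ranges of $\phi$, so they lie within $O(1)$ columns of each other. There are $O(h^2w)$ such pairs, and the scan needs $O(hw)$ further states. □
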